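# Beyond "Beats Both": Sharp Asymptotic Replay Budgets for Certifying a Human–Agent Team Against Every Router, in Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A human–AI workflow can outperform both the human alone and the agent alone, yet lose to a router that hands each task to whichever of the two is better at it. We determine, to leading order, the worst-case replay budget needed to rule this out. Tasks are i.i.d. and in unlimited supply, and outcomes lie in $[0,1]$. Either baseline can be replayed repeatedly and independently on a task, at cost $c_H$ or $c_A$. Fix error rates $\alpha,\beta<1/2$ and a number $R$ of rounds in which replays are scheduled. As the margin $\varepsilon$ to be detected tends to zero, the smallest sufficient budget is asymptotic to
$$\frac{(z_{1-\alpha}+z_{1-\beta})^2(\sqrt{c_H}+\sqrt{c_A})^2}{4\varepsilon^2}\;L\,L_R,$$
where $L=\log(1/\varepsilon)$ and $L_R$ is the $R$-fold iterated logarithm of $L$. Every additional round therefore lowers the order of the cost. With unlimited rounds, $L_R$ is replaced by the constant $1/\sqrt{8\pi e}$. This constant comes from a sharp inequality for Brownian stopping times, whose near-extremal rules abandon a task once its observed human–agent gap falls to about one standard error. The same analysis gives the sharp cost of estimating the expected maximum of two conditional means with bounded outcomes.

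## 1 Introduction

**The deployment question.** Khosravi and Huo [1] study how to spend a replay budget to show that a deployed workflow beats two baselines: the human on every task, and the agent on every task. An organization that dissolves the team has further options, since it can send some tasks to the human and the rest to the agent. To show that collaboration achieves something that no such division of labor can, the workflow must beat every router.

**The missing comparison.** Suppose the workflow succeeds with probability $0.7$, and the agent succeeds with probability $1/2$ on every task. In one population the human also succeeds with probability $1/2$ on every task. In another, the human always solves half of the tasks and never solves the rest. The workflow beats both baselines by $0.2$ in each population, but the best router scores $0.5$ in the first and $0.75$ in the second. With one human replay per task, the two populations produce identically distributed data.

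**The two resources.** Some tasks must therefore be replayed many times, and early replays indicate which tasks deserve more. Using that information takes additional rounds of scheduling. The designs of [1] commit their replays after a pilot. A rule that interleaves measurement and estimation scored higher in their experiments, but was set aside because it exceeded the nominal false-claim rate. We ask:

> *With the false-claim rate controlled, how much replay does it take to show that the workflow beats every router, and how much does each round of scheduling save?*

**Related work.** Oracle routing is used as a benchmark for human–AI complementarity [2]. Chen [3] distinguishes an oracle that sees realized answers from one that must commit to a single responder. Ours is of the second kind.

Its value is a nested expectation, of the type that defines the value of information. Giles and Goda [4] estimate such expectations at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ in general, and $O(\varepsilon^{-2})$ when near-ties are rare. Recent work obtains minimax orders for certain convex outer functions, along with general lower bounds [5], and for other functionals of a population of means [6]. Both compare fully adaptive sampling with sampling fixed in advance. Our subject is the exact leading term and its dependence on the number of rounds.

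Several tools are borrowed. We use multilevel telescoping [7] and randomized truncation [8]. Early abandonment of unpromising coins appears in [9, 10], and Lee and Valiant [10] also reduce adaptive lower bounds to a single coin. Iterated logarithms in the number of rounds are known for selecting the most biased coins [11]. Square-root boundaries [12, 13] and mixtures of likelihood ratios [14] are classical.

**Contributions.** All results concern the model of Section 2, and the budgets are asymptotic as $\varepsilon\to0$.

- **The cost for each number of rounds.** For every fixed $R$ we give a valid design and a lower bound with the same leading constant. No fixed number of rounds attains the fully sequential order.
- **The cost with unlimited rounds.** We find the leading constant in closed form. The lower bound covers every adaptive design and every final test.
- **A sharp screening inequality.** We bound how efficiently a stopping rule can retain nonzero gaps of unknown size, and show that boundaries approaching one standard error attain the bound in the limit.
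- **A separate pilot does not replace a round.** If each task is replayed in only one batch, then information bought on other tasks does not improve the worst-case leading term.

**Paper organization.** Section 2 sets up the model, Section 3 describes the designs, and Section 4 states the guarantees. Section 5 discusses their scope. The proofs are in Appendix A.

## 2 Problem formulation

Tasks are drawn i.i.d. from an unknown population. Each has recorded information $W$, a workflow outcome $T\in[0,1]$, and two replay distributions on $[0,1]$ with unobserved means $\mu_H$ and $\mu_A$. The evaluator sees $(W,T)$ at no cost for as many tasks as it wishes. A replay of baseline $j\in\{H,A\}$ costs a fixed $c_j>0$. Given the task, replays are independent draws from the corresponding distributions.

A router chooses a baseline before that baseline is run. The best possible router has value $V$, and the workflow's gain over it is $\Delta$:
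$$V=\mathbb E\max(\mu_H,\mu_A),\qquad \Delta=\mathbb ET-V .$$
Writing $\theta=\mu_H-\mu_A$ for a task's *gap*,
$$\Delta=\mathbb E\Big[T-\frac{\mu_H+\mu_A}{2}\Big]-\frac12\,\mathbb E|\theta| .\tag{1}$$

In each *round*, a design chooses a finite list of replays, using past observations and independent randomization, and then sees their outcomes. It uses at most $R$ rounds, where $R=\infty$ means no limit. Its total cost may never exceed the budget $B$.

Fix $\alpha,\beta\in(0,1/2)$ and a required improvement $\delta\in[0,1/2)$. Let $B_R(\varepsilon)$ be the infimum of budgets for which some $R$-round design satisfies, over all populations,
$$P(\text{claim})\le\alpha\ \text{ if }\Delta\le\delta,\qquad P(\text{claim})\ge1-\beta\ \text{ if }\Delta\ge\delta+\varepsilon.\tag{2}$$
With $z_p$ the standard normal $p$-quantile, put
$$z=z_{1-\alpha}+z_{1-\beta},\qquad L=L_0=\log\frac1\varepsilon,\qquad L_{k+1}=\log L_k .$$
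We also define the constant $L_\infty=1/\sqrt{8\pi e}$.

## 3 Screened replay

The first term of (1) is an ordinary mean, so the difficulty lies in $\mathbb E|\theta|$. Here and in the appendix, cost is measured in units with $\sqrt{c_H}+\sqrt{c_A}=2$.

**Measuring a gap.** A *contrast of size $t$* replays each baseline $j$ on one task $\lceil t/(2\sqrt{c_j})\rceil$ times and returns the difference $D$ of the two sample means. It costs at most $t+c_H+c_A$. Given the task, its mean is $\theta$, its variance is at most $1/t$, and Hoeffding's inequality gives
$$P\{\pm(D-\theta)\ge x\}\le e^{-tx^2/2}\qquad(x\ge0).\tag{3}$$
*Nested* contrasts share their replays, so only the largest is paid for.

**Splitting by the size of the gap.** Choose geometrically decreasing thresholds $h_0,\dots,h_M$ with $h_M=o(\varepsilon)$, and sizes $t_l\ge h_l^{-2}$. For a contrast $D_l$ of size $t_l$ and an independent contrast $D_l'$, define
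$$s_l=\operatorname{sign}(D_l)\,\mathbf 1\{|D_l|>h_l\},\qquad \xi_l=(s_l-s_{l-1})D_l' .$$
Given the task, the means telescope:
$$\theta\,\mathbb Es_0+\sum_{l=1}^M\mathbb E\xi_l=\theta\,\mathbb Es_M,\qquad \big||\theta|-\theta\,\mathbb Es_M\big|\le4h_M .\tag{4}$$
The inequality is immediate for $|\theta|\le2h_M$. Otherwise (3) bounds the error by $2|\theta|e^{-t_M\theta^2/8}\le4h_M$.

The increment $\xi_l$ is rarely nonzero unless $|\theta|$ is comparable to $h_l$. There are order $L$ levels, so a typical level concerns only about a $1/L$ fraction of the tasks. Suppressing false alarms from the other tasks takes $t_lh_l^2\approx2\log L$. This is the source of the factor $L_1$ for one round.

**Screening before measuring.** With more rounds, a cheap screen discards most irrelevant tasks before $\xi_l$ is bought. A weight corrects for this selection without adding bias. Each round needs only the logarithm of the next round's precision, which leads to $L_R$. With unlimited rounds, the screen is a stopping rule with a square-root boundary.

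**Making the final decision.** The full procedure has four steps. Appendices A.4 and A.5 give all parameters.

1. Assign tasks to levels, with fewer tasks at finer levels.
2. Screen each assigned task, and buy $\xi_l$ for those that survive.
3. Combine the weighted increments into an estimate of $\mathbb E|\theta|$, and substitute it in (1) to obtain $\widehat\Delta$.
4. Claim if $\widehat\Delta>\delta+\varepsilon z_{1-\alpha}/z$. If any round would overrun the budget, stop without a claim.

## 4 Theoretical guarantees

We first record why repeated replay is needed. We then solve the screening problem for a single task and use it to determine the budget.

**Proposition 4.1 (Shallow replay cannot settle the question).** *Let $\delta=0$ and $m\ge1$. Let $e_m$ be the least uniform error in approximating $|x|$ on $[-1,1]$ by a polynomial of degree at most $m$. If $\varepsilon\le e_m/2$, no design with at most $m$ human replays per task satisfies (2), at any budget.*

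This is the usual moment-matching obstruction [15]. We have $e_1=1/2$, and $e_m$ is of order $1/m$.

**Theorem 4.2 (The sharp screening inequality).** *Under $P_v$, let $X$ be a unit-variance Brownian motion with drift $v$, started at zero. Every stopping time $\tau$ satisfies*
$$\int_{-\infty}^\infty\frac{P_v(\tau=\infty)}{|v|^3}\,dv\le\sqrt{\frac{\pi e}{2}}\;\mathbb E_0\tau .$$
*The constant is best possible. It is approached by $\tau_a=\inf\{t\ge1:|X_t|\le a\sqrt t\}$ as $a\downarrow1$.*

Stopping means abandoning the task. The right side measures the replay spent on a tied task. The left side measures the chance of retaining a real gap, summed over all scales.

**Theorem 4.3 (The replay budget for every number of rounds).** *In the model of Section 2, for each fixed $R\in\{1,2,\dots\}\cup\{\infty\}$,*
$$B_R(\varepsilon)=(1+o(1))\,\frac{z^2(\sqrt{c_H}+\sqrt{c_A})^2}{4\varepsilon^2}\,L\,L_R\qquad(\varepsilon\to0).$$
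*The lower bound holds even if replay outcomes are binary. For finite $R$, it holds for every design that replays each task in at most $R$ rounds, however many rounds the design uses in total.*

The last sentence covers a pilot run on separate tasks and charged to the budget. If each task is replayed in one batch, the cost is still at least $(1-o(1))B_1$. The savings come from returning to the same task.

**Corollary 4.4 (Estimating the best router's value).** *Under the same assumptions, the least $R$-round budget for an estimator with $P(\widehat V-V\ge\varepsilon)\le\alpha$ and $P(\widehat V-V\le-\varepsilon)\le\alpha$ in every population is given by the formula of Theorem 4.3, with $z_{1-\alpha}$ in place of $z$.*

## 5 Scope conditions

Theorem 4.3 is a worst-case statement. In the hardest populations, $W$ is uninformative and the gaps are spread across many scales above $\varepsilon$. Populations with few near-ties can be cheaper [4].

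Independent human replays of a single task require different people, and Proposition 4.1 shows that many are needed for small margins. Alternatively, a "task" can be a class of cases, with each replay run on a fresh case from the class. The theorem then covers all routers that depend on the class, provided each class has enough cases. The upper bound does not depend on the number of classes.

## 6 Conclusion

Comparing a workflow with two fixed baselines costs order $\varepsilon^{-2}$. In the model studied here, comparing it with every router multiplies the worst-case cost by order $LL_R$, with an explicit leading constant. Each return to a task replaces $L_R$ by its logarithm, and unlimited interleaving reduces it to $1/\sqrt{8\pi e}$ while keeping the false-claim rate at most $\alpha$.

**Limitations.** The designs satisfy (2) for sufficiently small $\varepsilon$, and we give no explicit threshold. Iterated logarithms grow very slowly, so the formula is not a finite-sample planning rule. We assume two baselines, task-independent costs, conditionally independent replays and an unlimited pool. We report no experiments.

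## Appendix A: Proofs

### A.1 Conventions and a reduction

We fix a small $\eta\in(0,1/8)$, let $\varepsilon\to0$, and finally let $\eta\to0$. Limits in $\varepsilon$ are uniform over populations, tasks and levels. Constants $C,c>0$ may depend on $\eta$ and the other fixed parameters, while those in $O(\eta)$ are absolute. Set
$$\kappa=\sqrt{2\pi e}/4,\qquad\text{so that}\qquad L_\infty=1/(8\kappa).$$
In our cost units, Theorem 4.3 reads $B_R\sim z^2LL_R/\varepsilon^2$.

**Lemma A.1.** *Suppose a design costs at most $B$ with probability $1-o(1)$ and estimates $\mathbb E|\theta|$ by a sum of independent terms. Suppose the bias is $o(\varepsilon)$, the variance is at most $4(1-\eta)\varepsilon^2/z^2$, and the third absolute moments of the terms sum to $o(\varepsilon^3)$. Then (2) is attainable for small $\varepsilon$ with budget $B+o(L/\varepsilon^2)$ and no additional round.*

*Proof.* In the first round, replay each baseline once on $\lceil\sqrt L/\varepsilon^2\rceil$ extra tasks. This estimates $\mathbb ET$ and $\mathbb E(\mu_H+\mu_A)$ with error $o_P(\varepsilon)$. Up to $o_P(\varepsilon)$, the error $\widehat\Delta-\Delta$ is then a centered sum with variance at most $(1-\eta)\varepsilon^2/z^2$.

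Along any sequence of populations, pass to a subsequence on which this variance divided by $\varepsilon^2$ converges. Use Chebyshev's inequality if the limit is zero, and Lyapunov's theorem otherwise. For each $x>0$,
$$\limsup P\{\pm(\widehat\Delta-\Delta)\ge\varepsilon x/z\}\le1-\Phi\big(x/\sqrt{1-\eta}\big)<1-\Phi(x).$$
Take $x=z_{1-\alpha}$ and $x=z_{1-\beta}$. The strict inequality absorbs the $o(1)$ probability of stopping to avoid an overrun. ∎

### A.2 Proof of Proposition 4.1

By the Hahn–Banach and Riesz representation theorems, there are two probability laws on $[-1,1]$ whose first $m$ moments agree and whose values of $\mathbb E|x|$ differ by $2e_m$. Use binary replays with $\mu_H=(1+x)/2$ and $\mu_A=1/2$. Then $V=\frac12+\frac14\mathbb E(x+|x|)$, so the two values of $V$ differ by $e_m/2$.

Let $W$ be constant and let $T$ equal the larger value of $V$. The two gains are $0$ and $e_m/2$. The likelihood of any transcript factors over tasks into polynomials of degree at most $m$ in each task's $x$. The transcript therefore has the same law in both populations. Since $\alpha<1-\beta$, (2) fails. ∎

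### A.3 Proof of Theorem 4.2

**A potential function.** Let $\Psi$ be the even function that vanishes on $[-1,1]$ and satisfies
$$\Psi(y)=\kappa(y-1)^2+\kappa\int_1^y(y-w)^2e^{(w^2-1)/2}\,dw\qquad(y\ge1).$$
It is $C^1$, and $\Psi'''(y)=2\kappa e^{(y^2-1)/2}$ for $y>1$. The function $\Psi''-y\Psi'+2\Psi-2\kappa$ and its derivative vanish at $1+$, and its second derivative is $\Psi''''-y\Psi'''=0$. It therefore vanishes for all $y>1$. Hence $U(x,t)=t\Psi(x/\sqrt t)$, with $U(0,0)=0$, satisfies
$$U_t+\tfrac12U_{xx}=\kappa\,\mathbf 1\{|x|>\sqrt t\}\qquad(|x|\ne\sqrt t).\tag{5}$$

Write $\ell_v(x,t)=\cosh(vx)e^{-v^2t/2}$ and $K_d(y)=\int_d^\infty w^{-3}\ell_w(y,1)\,dw$. Then
$$\int_{d/\sqrt t}^\infty v^{-3}\ell_v(x,t)\,dv=tK_d(x/\sqrt t).$$
L'Hôpital's rule for $\Psi$ and Laplace's method for $K_1$ give
$$\Psi(y)\sim K_1(y)\sim\sqrt{\pi/2}\;y^{-3}e^{y^2/2}\qquad(y\to\infty).\tag{6}$$
Also $K_d\downarrow0$ uniformly on compact sets as $d\to\infty$. So for a sufficiently large $d=d(\eta)\ge1$,
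$$K_d\le(1+\eta)\Psi+\eta,\qquad \Psi\le(1+\eta)K_1+C,\qquad K_1\le C(1+\Psi).\tag{7}$$

Let $g\ge0$ be bounded, continuous and nonincreasing, and let $\tau$ be finite $P_0$-almost surely. Then
$$\mathbb E_0[g(\tau)U(X_\tau,\tau)]\le\kappa\,\mathbb E_0\int_0^\tau g(t)\,dt.\tag{8}$$
To see this, apply Itô's formula from a time $t_0>0$, which is valid because $\Psi'$ is locally absolutely continuous. Use (5), $U\ge0$, localization and Fatou's lemma. The initial term is at most $g(0)t_0\,\mathbb E_0\Psi(X_1)$, which is finite by (6) and vanishes as $t_0\to0$.

**The inequality.** For $t>0$, a change of measure together with (7) and (8) gives
$$\int_{|v|>d/\sqrt t}\frac{P_v(\tau>t)}{|v|^3}dv=2\,\mathbb E_0\big[tK_d(X_t/\sqrt t);\,\tau>t\big]\le2\{(1+\eta)\kappa+\eta\}\,\mathbb E_0\tau .$$
Let $t\to\infty$ and then $\eta\to0$, and note that $2\kappa=\sqrt{\pi e/2}$.

**Sharpness.** Let $\tau=\tau_a$ with $a>1$. On $\{|X_1|>a\}$, stopping the martingale $X_t^2-t$ gives $(a^2-1)\mathbb E_0[\tau\wedge t\mid X_1]\le X_1^2-1$ for $t\ge1$. Thus $\mathbb E_0\tau<\infty$. Wald's identity then gives $\mathbb E_0[\tau\mid X_1]=(X_1^2-1)/(a^2-1)$ on that event, so $\mathbb E_0\tau_a\to\infty$ as $a\downarrow1$.

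Fix $t>1$. By (7), for $s\in[1,t]$, the value $U(X_s,s)$ is at most a constant plus a multiple of the martingale $\int_{1/\sqrt t}^\infty v^{-3}\ell_v(X_s,s)\,dv$. Its stopped values are therefore uniformly integrable. The drift in (5) equals $\kappa$ on $[1,\tau)$, so
$$\begin{aligned}\kappa\,\mathbb E_0(\tau\wedge t-1)&\le\mathbb E_0U(X_{\tau\wedge t},\tau\wedge t)\\&\le\Psi(a)\mathbb E_0\tau+(1+\eta)\int_{1/\sqrt t}^\infty\frac{P_v(\tau>t)}{v^3}dv+CtP_0(\tau>t).\end{aligned}$$
On the boundary $\ell_v\le e^{a^2/2}$, so $P_v(t<\tau<\infty)\le e^{a^2/2}P_0(\tau>t)$. Moreover $tP_0(\tau>t)\to0$. Letting $t\to\infty$ and $\eta\to0$ yields
$$\int_0^\infty v^{-3}P_v(\tau_a=\infty)\,dv\ge\{\kappa-\Psi(a)\}\,\mathbb E_0\tau_a-\kappa .$$
Divide by $\mathbb E_0\tau_a$, let $a\downarrow1$, and use symmetry in $v$. ∎

### A.4 Proof of Theorem 4.3: upper bound for finite $R$

**The design.** For integer $l$, put
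$$t_l=(1+\eta)^l,\qquad h_l^2=2(1+\eta)L_1/t_l,\qquad q_l=\max(1/t_l,\ \varepsilon^2\sqrt L).$$
Let $M$ be the first index with $h_M\le\varepsilon/L_1$. Then $t_M=O(L_1^3/\varepsilon^2)$ and $M\log(1+\eta)\sim2L$. Over $1\le l\le M$,
$$\sum q_l(t_l-t_{l-1})\le(2+o(1))L,\qquad\sum q_l=O(1),\qquad\max q_lt_l=O(\sqrt L\,L_1^3).\tag{9}$$

Take $n=\lceil(1+\eta)^5z^2L_1/(2\varepsilon^2)\rceil$ tasks. Each draws a uniform $u\in[0,1]$, and level $l$ is *active* if $u\le q_l$. Let the $D_l$ be nested, and let the $D_l'$ be an independent nested family of sizes $\eta t_l$. Since $h_0>1$, we have $s_0=0$. The estimator is the average over tasks of
$$\psi=\sum_{l=1}^M\frac{\mathbf 1\{u\le q_l\}}{q_l}\,w_l\,\xi_l .$$
Round $R$ buys these contrasts up to the largest active level with $w_l\ne0$. For $R=1$, set $w_l=1$.

For $R\ge2$ the weights use separate replays. For $k<R$, the *gate* $g_k$ at level $l$ takes a fresh contrast $D$ of size $100L_{R-k+1}/h_l^2$. It equals $1$ if $h_l/2\le|D|\le2h_l$. Otherwise it equals $L_{R-k}^2$ with probability $L_{R-k}^{-2}$, and $0$ with the remaining probability.

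Let $D_l^0$ be nested contrasts of sizes $2(1+8\eta)L_R/h_l^2$, and put $I_l=\mathbf 1\{(1-\eta)h_l\le|D_l^0|\le2h_l\}$. Draw $J_l\sim\text{Bernoulli}(1/L_R)$ in advance, and set
$$w_l=\{I_l+(1-I_l)L_RJ_lg_1\}\,g_2\cdots g_{R-1}.$$
At active levels, round 1 buys $D_l^0$, and also $g_1$ if $J_l=1$. Round $k\ge2$ buys $g_k$ only if the product so far is nonzero.

For the analysis, all variables are defined whether or not they are bought, and we condition on the task. Each weight has mean one, is at most $L_1^3$, and is independent of $u$ and the $\xi_l$. By (4), the bias is $o(\varepsilon)$.

**Variance.** Write $y_l=|\theta|/h_l$. Let $l^*$ minimize $|\log y_l|$ over the integers, with $l^*=\infty$ if $\theta=0$. Define $\tilde s_l=0$ for $l<l^*$, $\tilde s_l=\operatorname{sign}\theta$ for $l>l^*$, and $\tilde s_{l^*}=s_{l^*}\mathbf 1\{s_{l^*}\theta>0\}$. Let $\tilde\psi$ be the score formed from these signs.

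The sequence $\tilde s_l$ changes at most once, by one unit, at level $l^*$ or $l^*+1$. At those levels $(1+\eta)^{-1/4}\le y_l\le(1+\eta)^{3/4}$. By (3), they have $\mathbb Eg_k^2\le1+2/L_{R-k}$ and $P(I_l=0)\le2e^{-cL_R}$, so $\mathbb Ew_l^2=1+o(1)$. Therefore
$$\mathbb E\tilde\psi^2\le(1+o(1))\max_{l\in\{l^*,l^*+1\}}(t_l\theta^2+1/\eta)\le(2+o(1))(1+\eta)^{5/2}L_1 .$$

For any variables $a_l$ independent of $u$,
$$\mathbb E\Big(\sum_l\frac{\mathbf 1\{u\le q_l\}}{q_l}a_l\Big)^2\le\sum_{k,l}t_{k\wedge l}\,\mathbb E|a_ka_l|\le C\sum_lt_l\,\mathbb Ea_l^2,$$
because $t_{k\wedge l}=\sqrt{t_kt_l}\,(1+\eta)^{-|k-l|/2}$. It follows that
$$\mathbb E(\psi-\tilde\psi)^2\le CL_1^7\sum_{l=0}^M(1+y_l^2)P(s_l\ne\tilde s_l).$$
By (3), the probability is at most $1/L$ at $l^*$, and at most $2L^{-(1+\eta)(1-y_l)^2}$ elsewhere. There are $O(L)$ levels with $y_l$ below a small constant, and each contributes $O(L^{-1-c})$. Over the remaining levels other than $l^*$, the $y_l$ grow geometrically and satisfy $|1-y_l|\ge c$, so together they contribute $O(L^{-c})$.

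Hence $\mathbb E\psi^2\le2(1+\eta)^3L_1$ for small $\varepsilon$. Dividing by $n$ gives the variance required by Lemma A.1.

**Third moments.** We have $\|\xi_l\|_3\le Ch_l$. This is immediate for $|\theta|\le2h_{l-1}$, and otherwise follows from $P(s_l\ne s_{l-1})\le2e^{-t_{l-1}\theta^2/8}$. Given $u$, Minkowski's inequality bounds the $L^3$ norm of $\psi$ by
$$CL_1^4\sum_{l:\,q_l\ge u}\frac1{q_l\sqrt{t_l}}\le CL_1^4\max(u,\varepsilon^2\sqrt L)^{-1/2}.$$
Integrating the cube over $u$ gives $\mathbb E|\psi|^3\le CL_1^{12}/(\varepsilon L^{1/4})$. Thus $\mathbb E|\psi|^3/n^2=o(\varepsilon^3)$.

**Cost.** For $R=1$, (9) bounds the expected cost per task by $(2+O(\eta))L$. For $R\ge2$, it bounds the expected cost of the contrasts $D_l^0$ by $(2+O(\eta))LL_R/L_1$. We show that the other purchases are of smaller order.

Consider an active level with $y_l\notin(\eta,3)$. By (3), $P(I_l=1)\le2/L_{R-1}$ and $P(g_k\ne0)\le3L_{R-k}^{-2}$. Round $k\ge2$ is therefore reached with probability $O(1/L_{R-k+1})$, and it costs $O(1+L_{R-k+1}/h_l^2)$. The gate $g_1$ is bought with probability $1/L_R$. All these purchases have expected cost $O(1+h_l^{-2})$.

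Each of the $O(1)$ remaining levels costs $O(t_l)$ when active. By (9), the total additional expected cost per task is $O(L/L_1)$.

The expected cost of all $n$ tasks is thus at most $(1+O(\eta))z^2LL_R/\varepsilon^2$. Task costs are independent and bounded by $Ct_M=o(L/\varepsilon^2)$. By Chebyshev's inequality, a bound of the same form holds with probability $1-o(1)$. Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 4.3: upper bound for $R=\infty$

**A stopping rule.** Let
$$\tau=\inf\{t\ge1:|X_t|\le\max(a\sqrt t,\gamma t)\},\qquad p(v)=P_v(\tau=\infty).$$
We can choose $a>1$, $\gamma>0$ and $J>1$ so that
$$\int_{1/J}^Jv^{-3}p(v)\,dv\ge(1-\eta)\kappa\,\mathbb E_0\tau .\tag{10}$$
Indeed, $\tau\le\tau_a$, and $p(v)\uparrow P_v(\tau_a=\infty)$ as $\gamma\downarrow0$ for $v\ne0$, because $X_t/t\to v$. So (10) follows from Theorem 4.2 and monotone convergence.

Choose $r\ge16$ with $\log(4rJ^2)\le(1+\eta)\log r$. In this subsection, set
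$$\Lambda=L_1^2,\quad M=\lceil L/\log r\rceil,\quad h_l=\frac{r^{-l}}\Lambda,\quad t_l=\frac\Lambda{h_l^2},\quad\bar\lambda_l=2rJh_l,\quad k_l=\frac{2\,\mathbb E_0\tau}{\bar\lambda_l^2}.$$

**A random walk from replays.** A *probe* replays $H$ with probability $\sqrt{c_A}/2$ and $A$ otherwise. It rounds the outcome $Y$ to a Bernoulli$(Y)$ success. If baseline $j$ was used, it returns $+\sqrt{c_j}$ for a human success or an agent failure, and $-\sqrt{c_j}$ otherwise.

With $\bar c=\sqrt{c_Hc_A}$, a probe has mean $\bar c\theta$, second moment $\bar c$ and expected cost $\bar c$. Let $x(t)$ be the running sum of probes, on a clock that advances by $\bar c$ per probe.

**The screen at level $l$.**

1. Pass outright with probability $\Lambda^{-2}$. Otherwise continue.
2. Fail if a contrast of size $1/(\Lambda h_l^2)$ exceeds $\Lambda h_l$ in absolute value.
3. Draw $\lambda$ with density $2\lambda/\bar\lambda_l^2$ on $(0,\bar\lambda_l)$. Fail if $\lambda<h_l/(2J)$.
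4. Run probes. Fail as soon as $t\ge\lambda^{-2}$ and $|x(t)|\le\max(a\sqrt t,\gamma\lambda t)$. Pass if the clock reaches $t_l$ first.

A screen costs at most $Ct_l$. Its pass probability $p_l$, given the task, is at least $\Lambda^{-2}$.

**Lemma A.2.**

*(i) If $h_l/2\le|\theta|\le2rh_l$, then $p_l\ge(1-\eta-o(1))\kappa k_l\theta^2$.*

*(ii) If $|\theta|\le h_l/\Lambda$, the expected cost is at most $(1+\eta+o(1))k_l\log r$, and $p_l=O(\Lambda^{-2})$.*

*(iii) If $|\theta|\ge2\Lambda h_l$, the expected cost is $o(k_l)$, and $p_l=O(\Lambda^{-2})$.*

*Proof.* Step 2 costs $o(k_l)$. By (3), it lets the task through with probability $1-o(1)$ in case (i), and at most $e^{-\Lambda/2}$ in case (iii). This proves (iii).

For the other cases, it suffices to consider sequences along which $\theta/h_l$ converges. Fix $\lambda/h_l$, so that $\lambda\to0$ and $\theta/\lambda$ tends to some $v$. By Donsker's theorem for triangular arrays, $s\mapsto\lambda x(s/\lambda^2)$ converges to Brownian motion with drift $v$. Brownian motion crosses a locally Lipschitz boundary immediately after touching it. Hence the rescaled failure time, truncated at any fixed $s_0$, converges in law to $\tau\wedge s_0$.

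If $|v|>\gamma$, Hoeffding's maximal inequality on dyadic intervals shows that failure after $s_0$ has probability tending uniformly to zero as $s_0\to\infty$. So the limiting pass probability in step 4 is at least $p(v)$. This also holds for $|v|\le\gamma$, where $p(v)=0$. In case (i),
$$\int_{h_l/(2J)}^{\bar\lambda_l}\frac{2\lambda}{\bar\lambda_l^2}\,p(\theta/\lambda)\,d\lambda\ge\frac{2\theta^2}{\bar\lambda_l^2}\int_{1/J}^Jv^{-3}p(v)\,dv .$$
Fatou's lemma and (10) prove (i).

In case (ii), $v=0$. Hoeffding's inequality bounds survival to rescaled time $s\ge1$ by $2e^{-cs}$, uniformly in $\lambda$. Step 4 therefore passes with probability $O(e^{-c\Lambda})$, and its expected rescaled duration tends to $\mathbb E_0\tau$. By Wald's identity, its expected cost is $(1+o(1))\mathbb E_0\tau/\lambda^2$. Averaging over $\lambda$ gives $(1+o(1))k_l\log(4rJ^2)$. ∎

**Unbiased scores.** A task assigned to level $l\ge1$ is screened once. If it passes, compute $\xi_l$ from three fresh contrasts of sizes $t_{l-1},t_l,t_l$. If $\xi_l\ne0$, repeat the screen on the same task until it passes $K=\lceil\Lambda\rceil$ more times, and let $N$ be the number of repetitions. The score is then $\psi_l=\xi_lN/K$. In all other cases it is zero.

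Since $N$ is a sum of $K$ geometric variables, given the task,
$$\mathbb E\psi_l=\mathbb E\xi_l,\qquad\mathbb E\psi_l^2\le\frac{(1+1/K)\,\mathbb E\xi_l^2}{p_l},\qquad\mathbb E|\psi_l|^3\le\frac{6\,\mathbb E|\xi_l|^3}{p_l^2}.\tag{11}$$

Call a level *relevant* for a task if case (i) holds. At other levels, (3) gives
$$P(\xi_l\ne0)\le Ce^{-\Lambda/8},\qquad\mathbb E|\xi_l|^k\le Ch_l^ke^{-\Lambda/8}\quad(k=2,3).\tag{12}$$
The factor $e^{-\Lambda/8}$ is smaller than every fixed power of $1/L$.

A task has at most two relevant levels, and over them
$$\sum\mathbb E\xi_l^2\le(1+o(1))\theta^2.\tag{13}$$
To see this, note that $\mathbb ED_l'^2=(1+o(1))\theta^2$ and that wrong signs have probability $o(1)$. This settles the case of one relevant level. If both $l$ and $l+1$ are relevant, then $s_{l-1}=0$ and $s_{l+1}=\operatorname{sign}\theta$ with probability $1-o(1)$. The two mean squared sign changes are then $P(s_l\ne0)+o(1)$ and $P(s_l=0)+o(1)$.

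**Allocating tasks.** Let $l^*$ be the first $l\in\{1,\dots,M\}$ with $|\theta|>h_l$, or $M+1$ if there is none. Put $b_l=\sqrt{(M+1-l)/M}$ and $\omega=\mathbb Eb_{l^*}$. Then
$$|b_l-b_{l+1}|\le M^{-1/2},\qquad\sum_{l<l^*}1/b_l\le2M(1-b_{l^*}).\tag{14}$$

As a pilot, take a contrast of size $t_M$ on each of $\lceil\Lambda\rceil$ separate tasks. Each locates its task's $l^*$ to within one level with probability $1-o(1)$. The plug-in average $\tilde\omega$ thus satisfies $|\tilde\omega-\omega|\le\eta$ with probability $1-o(1)$. Condition on such a pilot, and assign $n_l$ fresh tasks to level $l$, where
$$n_l=\Big\lceil\frac{n_*}{k_lb_l}+\Lambda\Big\rceil,\qquad n_*=\frac{(\tilde\omega+6\eta)z^2}{4\kappa\varepsilon^2}.$$

For level $0$, average $s_0D'$ over $\lceil\Lambda/\varepsilon^2\rceil$ tasks, with $D'$ an independent contrast of size one. This term has variance $o(\varepsilon^2)$, and its third moments sum to $o(\varepsilon^3)$. Together with the pilot, it costs $O(\Lambda^4/\varepsilon^2)$. The estimator is the sum of all level averages, and its bias is $o(\varepsilon)$ by (4) and (11).

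**Moments.** Relevant levels lie within one of $l^*$. By (11)–(14) and Lemma A.2(i), the variance is at most
$$\frac{\omega+o(1)}{(1-\eta)\kappa n_*}\le\frac{4(1-\eta)\varepsilon^2}{z^2}$$
for small $\varepsilon$. Since $n_l\ge ch_l^2/\varepsilon^2+\Lambda$, we have $h_l^3/n_l^2\le C\varepsilon^3/\sqrt\Lambda$. Also $p_l\ge c$ at relevant levels. So (11) and (12) give $\sum_l\mathbb E|\psi_l|^3/n_l^2=o(\varepsilon^3)$.

**Cost.** By Wald's identity, the repeated screens cost at most $CKt_lP(\xi_l\ne0)$ per assigned task in expectation. Their expected total is $O(n_*\Lambda^2\sqrt M+\Lambda^2t_M)=o(L/\varepsilon^2)$. By Markov's inequality they are negligible.

Consider the first screens and the contrasts for $\xi_l$. The additive $\Lambda$ and the rounding in $n_l$ contribute $O(\Lambda t_M)=o(L/\varepsilon^2)$. For a given $\theta$, all but $O(\log\Lambda)$ levels fall under case (ii) or (iii), where the contrasts cost $Cp_lt_l=o(k_l)$ in expectation. The exceptional levels contribute $O(n_*\Lambda\sqrt M\log\Lambda)=o(L/\varepsilon^2)$.

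Case (ii) implies $l<l^*$. By (14), the expected total is therefore at most
$$2(1+\eta)n_*L\,\{1-\omega+o(1)\}\le(1+O(\eta))\frac{z^2L}{8\kappa\varepsilon^2},$$
where we used $\omega(1-\omega)\le1/4$. These task costs are independent and bounded by $Ct_M=o(L/\varepsilon^2)$, so Chebyshev's inequality applies. Lemma A.1, used conditionally on the pilot, completes the proof. ∎

### A.6 Proof of Theorem 4.3: lower bound

**Two populations.** Each task has a magnitude $v\ge0$ with law $G$ and an independent fair sign, giving $\vartheta=\pm v$. Replays are binary, with
$$\mu_H=\tfrac12\{1+\tanh(\sqrt{c_H}\,\vartheta)\},\qquad\mu_A=\tfrac12\{1-\tanh(\sqrt{c_A}\,\vartheta)\}.$$
Averaged over the sign, $\max(\mu_H,\mu_A)$ equals $\frac12+\frac v2(1+O(v^2))$.

Let $v_-=\varepsilon L$, $v_+=1/L$ and $L'=\log(v_+/v_-)\sim L$. Let $u(v)$ be $\log(v/v_-)/L'$ clipped to $[0,1]$, with $u(0)=0$. Define $S(v)=G([0,v])$, and a function $f$ on $[v_-,v_+]$, as follows.

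| | $S(v)$ | $f(v)$ |
|---|---|---|
| $R<\infty$ | $\eta+(1-\eta)u(v)$ | $1/v$ |
| $R=\infty$ | $\sqrt{\eta+(1-\eta)u(v)}$ | $2S(v)/v$ |

In both cases $G(\{0\})\ge\eta$, and $f\,dG=m\,v^{-2}dv$ on $[v_-,v_+]$, where $m=(1-\eta)/L'$. Choose $f(0)$ so that $\int f\,dG=0$. Then $\|f\|_\infty\le C/(\varepsilon L)$ and $\int vf\,dG=1-\eta$.

Let $G'=(1-\sigma f)G$. For a suitable $\sigma=(2+o(1))\varepsilon/(1-\eta)$, we have $V(G')=V(G)-\varepsilon$. Since $\sigma\|f\|_\infty\to0$, $G'$ is a probability law. Let $W$ be constant and $T\equiv V(G)+\delta$, which lies in $[0,1]$ for small $\varepsilon$. Then $\Delta=\delta$ under $G$ and $\Delta=\delta+\varepsilon$ under $G'$.

For a task's record of replays, let $F=\mathbb E_G[f(v)\mid\text{record}]$. The likelihood ratio of $G'$ to $G$ for the whole transcript is $\prod_i(1-\sigma F_i)$, where $i$ runs over tasks.

**Lemma A.3 (Information from one task).** *For small $\varepsilon$, every rule of bounded cost that replays one task in at most $R$ batches satisfies*
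$$\mathbb E_GF^2\le\mathcal I\;\mathbb E_G[\mathrm{cost}],\qquad\mathcal I=\frac{1+O(\eta)}{4LL_R},$$
*where $\mathcal I$ does not depend on the rule.*

*Proof.* By conditioning on its randomization, we may assume that the rule is deterministic and buys at least one replay.

*Embedding.* Generate the replays from a Brownian motion $X$ with drift $\vartheta$. To replay baseline $j$, run $X$ until it moves by $\pm\sqrt{c_j}$. An upward move is a human success or an agent failure. This has the required probability $\{1+\tanh(\sqrt{c_j}\vartheta)\}/2$, and the expected duration is $\sqrt{c_j}\tanh(\sqrt{c_j}\vartheta)/\vartheta\le c_j$.

Let $\tau$ be the total Brownian time. Then $\mathbb E_G\tau\le\mathbb E_G[\mathrm{cost}]$. For nonnegative variables, $\mathbb E_0\le\eta^{-1}\mathbb E_G$. Put
$$\mathcal D(x,t)=\int\ell_v\,dG\ge\eta,\qquad\mathcal N(x,t)=\int f\ell_v\,dG .$$
Revealing the Brownian path can only increase the second moment of a posterior mean. Hence $\mathbb E_GF^2\le\mathbb E_0[\mathcal N^2/\mathcal D]$, evaluated at $(X_\tau,\tau)$. We split $\mathcal N$ into parts and combine their contributions by Minkowski's inequality.

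*Small magnitudes.* Take $d$ from (7). Let $\mathcal N_1$ be the part of $\mathcal N$ with $v>d/\sqrt t$. Since $\int f\,dG=0$, the rest is
$$\mathcal N_0=\int_{v\le d/\sqrt t}f(\ell_v-1)\,dG-\int_{v>d/\sqrt t}f\,dG .$$
With $y=|x|/\sqrt t$, we have $|\ell_v-1|\le Cv^2te^{dy}$ in the first integral. Thus $|\mathcal N_0|\le Cm\sqrt t\,e^{dy}$, and (6) gives $\mathcal N_0^2/\mathcal D\le C(t+U)/L^2$. By (8), this contributes $O(L^{-2})\mathbb E_G[\mathrm{cost}]$, which is negligible.

*Unlimited rounds.* Let $g(t)=S(L/\sqrt t)$, which is nonincreasing. Apply the Cauchy–Schwarz inequality, split at $v=L/\sqrt t$, and use (7):
$$\frac{\mathcal N_1^2}{\mathcal D}\le\int_{v>d/\sqrt t}f^2\ell_v\,dG\le2m\,g(t)\{(1+\eta)U+\eta t\}+\frac{4t\mathcal D}{L^2}.$$
Multiplying the argument of $S$ by $L^2$ changes $S$ by a factor $1+o(1)$. So for all $x$ and $t$,
$$\mathcal D(x,t)\ge e^{-1/(2L^2)}S\big(1/(L\sqrt t)\big)\ge(1-o(1))\,g(t).$$
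Also $\mathbb E_0\int_0^\tau\mathcal D\,dt=\mathbb E_0[\tau\mathcal D]=\mathbb E_G\tau$. With (8), these give $\mathbb E_0[\mathcal N_1^2/\mathcal D]\le(1+O(\eta))(2\kappa/L)\,\mathbb E_G\tau$. Since $2\kappa=1/(4L_\infty)$, this proves the case $R=\infty$.

*Finitely many rounds.* For $1\le k\le R$, set $a_k=2(1-\eta)L_{R-k+1}$ and $\Lambda_k=L_{R-k}^{1-\eta/2}$. We first show that
$$\int_{v^2t\le a_k+1}v^{-3}\ell_v\,\mathbf 1\{\ell_v>\Lambda_k\}\,dv\le Ce^{-ca_k}\,U(x,t).\tag{15}$$
With $w=v\sqrt t$, we have $\ell_v\le e^{y^2/2-(y-w)^2/2}$. On the domain of integration, $y^2\ge2\log\Lambda_k$ and $wy\ge1$, so $1/y\le w\le(1-c)y$. The integral is therefore at most $ty^2e^{(1-c^2)y^2/2}$, and (6) gives (15).

Split $\mathcal N_1$ into three parts.

- Where $v^2t\le a_R+1$ and $\ell_v\le\Lambda_R$, the square of the part is at most $m^2\int v^{-3}\ell_v\,dv\int v^{-1}\ell_v\,dv$, with both integrals over that set. By (7), this is at most $Cm^2(t+U)\Lambda_RL_1$.
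- Where $v^2t\le a_R+1$ and $\ell_v>\Lambda_R$, its square divided by $\mathcal D$ is at most $Cme^{-ca_R}U$, by Cauchy–Schwarz and (15).
- Where $v^2t>a_R+1$, Cauchy–Schwarz and a change of measure bound its expected contribution by
$$m\int_0^{v_+}v^{-3}\bar P_v(v^2\tau>a_R+1)\,dv,\qquad\bar P_v=\tfrac12(P_v+P_{-v}).\tag{16}$$

By (8), the first two parts contribute $O(L^{-1-c})\mathbb E_G[\mathrm{cost}]$, which is negligible.

To bound (16), let $t_k$ and $\tau_k$ be the cumulative cost and Brownian time after $k$ batches, held constant once the rule stops. Then $t_1$ is deterministic, and $t_{k+1}$ is known at time $\tau_k$. The event in (16) implies one of the following.

(a) $v^2t_1>a_1$.

(b) For some $k<R$, both $v^2\tau_k\le a_k+1$ and $v^2t_{k+1}>a_{k+1}$.

(c) For some $k\le R$, both $v^2t_k\le a_k$ and $v^2\tau_k>a_k+1$.

Event (a) contributes at most $t_1/(2a_1)$ to the integral.

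For (b), change measure at $\tau_k$ and separate the cases $\ell_v\le\Lambda_k$ and $\ell_v>\Lambda_k$. By (15) and (8), the contribution is at most
$$\frac{\Lambda_k}{2a_{k+1}}\mathbb E_0t_{k+1}+Ce^{-ca_k}\mathbb E_0\tau_k\le Ce^{-cL_R}\,\mathbb E_G[\mathrm{cost}].$$

Event (c) requires Brownian time to exceed cost by $v^{-2}$ within the first $CL_1/v^2$ replays. Each replay's duration minus its cost has conditional mean at most zero and a uniformly bounded exponential moment. The exponential supermartingale inequality bounds the probability by $e^{-c/(v^2L_1)}\le e^{-c/v}$. Its contribution is $o(1/L)$, while the cost is at least $\min_jc_j$.

So (16) is at most $(1+o(1))\,m\,\mathbb E_G[\mathrm{cost}]/(2a_1)$. This proves the lemma. ∎

**From one task to the whole design.** A sharp testing bound needs the total information to be controlled with high probability, and not only in expectation.

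Reveal the design's replays one task-batch at a time, working under $G$. Given the past, the tasks are independent, and each posterior depends only on that task's record. At step $k$, let $\gamma_k$ be the cost of the batch and $j_k$ the conditional variance of the resulting change in $F$.

For a record $o$, including the number of batches used, define
$$Q(o)=\sup\mathbb E_G\big[(F_{\rm end}-F(o))^2-\mathcal I\cdot\text{further cost}\ \big|\ o\big].$$
The supremum is over continuations of bounded cost with at most $R$ batches in all. We have $0\le Q\le b:=\|f\|_\infty^2$, and $Q(\varnothing)=0$ by Lemma A.3.

Write the change in the replayed task's $Q$ at step $k$ as $d_k+e_k$, where $d_k$ is its conditional mean. Taking this batch and then continuing nearly optimally is one admissible continuation. Orthogonality of martingale increments therefore gives $d_k\le\mathcal I\gamma_k-j_k$. All values of $Q$ start at zero and stay nonnegative, so
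$$\sum_kj_k\le\mathcal IB+\sum_ke_k .\tag{17}$$

The function $\phi(x)=x(2b-x)$ is nonnegative, increasing and $2b$-Lipschitz on $[0,b]$. The conditional mean change of $\phi(Q)$ at step $k$ is
$$\phi(Q+d_k)-\phi(Q)-\mathbb E[e_k^2\mid\text{past}]\le2b\,\mathcal I\gamma_k-\mathbb E[e_k^2\mid\text{past}].$$
Summing over steps gives
$$\mathbb E\Big(\sum_ke_k\Big)^2\le2b\,\mathcal IB.\tag{18}$$

**The testing bound.** Suppose that designs satisfy (2) along a sequence $\varepsilon\to0$ with $\sigma^2\mathcal IB\le\nu<z^2$. Since $\sigma^2b\to0$, (17) and (18) give $\sigma^2\sum j_k\le\nu+o_P(1)$.

At step $k$, the likelihood ratio is multiplied by $1+\zeta_k$, where
$$\zeta_k=-\frac{\sigma(F_{\rm new}-F_{\rm old})}{1-\sigma F_{\rm old}}.$$
Under $G$, these are martingale differences bounded by a deterministic $o(1)$. Their conditional variances are $(1+o(1))\sigma^2j_k$.

Fix $\nu'\in(\nu,z^2)$. Halt the design before the conditional variances sum to more than $\nu'$. Halting has $G$-probability $o(1)$. In every case, then append independent $\pm1$ tosses, with mean $0$ under $G$ and $1/L$ under $G'$, until the sum reaches $\nu'-o(1)$.

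We use the martingale central limit theorem [16, Corollary 3.1]: martingale differences bounded by $o(1)$, whose conditional variances sum to $\nu'+o_P(1)$, have a sum converging in law to $N(0,\nu')$. Their squares also sum to $\nu'+o_P(1)$. The log likelihood ratio of the modified experiment therefore converges under $G$ to $N(-\nu'/2,\nu')$.

By Le Cam's first lemma, halting also has $G'$-probability $o(1)$. The Neyman–Pearson lemma now bounds the limiting power of the original test by $\Phi(\sqrt{\nu'}-z_{1-\alpha})<1-\beta$, a contradiction.

Hence $\liminf\sigma^2\mathcal IB_R\ge z^2$. Since $\sigma^2\mathcal I=(1+O(\eta))\varepsilon^2/(LL_R)$, letting $\eta\to0$ proves the lower bound. The argument restricts only the number of batches per task, as the theorem asserts. ∎

### A.7 Proof of Corollary 4.4

Run the designs of A.4 and A.5 with $\beta=\alpha$ and margin $2\varepsilon$. The proof of Lemma A.1 gives both error bounds for the resulting estimate of $V$.

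Conversely, take the populations of A.6 with $\delta=0$ and margin $2\varepsilon$. Given an estimator as in the corollary, the test that claims when $T-\widehat V>\varepsilon$ has both error rates at most $\alpha$. The lower bound therefore applies with $z=2z_{1-\alpha}$ and margin $2\varepsilon$, which gives the stated formula. ∎
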